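\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Sharp rates for the Schr\"odinger bridge problem]
{Sharp minimax rates for the Schr\"odinger bridge problem with a simulated reference process}
\author{Claude}
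\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Schr\"odinger bridge problem for a reference process in $\R^d$ that can be simulated but has an unknown transition density. We determine the minimax rate, logarithms included, for estimating the terminal potential in the Hilbert metric from $N$ simulated endpoints. The density may have any H\"older orders $\beta_0$ and $\beta_T$ in its initial and terminal variables. For independent starting points the rate is $(\log N/N)^{\beta_T/(2\beta_T+d)}$ if $\beta_0\ge d\beta_T/(4\beta_T+3d)$, and $(\sqrt{\log N}/N)^{1/(1+d/(4\beta_0)+d/(4\beta_T))}$ otherwise. If the starting points may be chosen sequentially, the first rate holds, and is optimal, without any regularity in the initial variable. The rates are attained by Picard iterations that use forward simulation only and adapt to the unknown smoothness. The lower bounds also allow reverse simulation. This extends and sharpens the results of Belomestny and Schoenmakers for $\beta_0=\beta_T\in(1,2]$.
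\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Schr\"odinger bridge problem (SBP) asks for the process on $[0,T]$ that has prescribed densities $\rho_0$ and $\rho_T$ at the two ends and is closest in relative entropy to a given Markov process; see \cite{Leo}. Write $X^x$ for this reference process started at $x\in\R^d$, and $q(x,\cdot)$ for the density of $X^x_T$. The endpoints of the solution have the joint density $\nu_0(x)q(x,z)\nu_T(z)$, where the \emph{potentials} $\nu_0,\nu_T$ satisfy
\begin{equation}\label{eq:system}
\rho_0(x)=\nu_0(x)\int q(x,z)\nu_T(z)\,dz,\qquad
\rho_T(z)=\nu_T(z)\int q(x,z)\nu_0(x)\,dx .
\end{equation}
For most reference processes $q$ has no closed form, although $X_T^x$ can be sampled. We ask how accurately \eqref{eq:system} can be solved from $N$ such samples.

This question was taken up by Belomestny and Schoenmakers \cite{BS}. Besides $X$, they simulate a weighted \emph{reverse} process $(Y,\mathcal Y)$ from \cite{MSS}, which satisfies
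\begin{equation}\label{eq:reverse}
\E\bigl[f(Y_T^z)\mathcal Y_T^z\bigr]=\int f(x)q(x,z)\,dx ,
\end{equation}
and they estimate both integrals in \eqref{eq:system} by kernel regression. For $q$ of H\"older order $\beta\in(1,2]$ in each variable, they state upper and lower bounds of order $N^{-\beta/(2\beta+d)}$ for the error of $g^\star=\rho_T/\nu_T$ in the Hilbert metric. Their estimate takes as input the integrals $Q_0$ and $Q_T$ of $q$ over the supports of $\rho_0$ and $\rho_T$. Their lower bound concerns independent forward samples.

Here $q$ has arbitrary H\"older orders $\beta_0$ in $x$ and $\beta_T$ in $z$. Put
\begin{equation}\label{eq:rates}
\psi_N=\Bigl(\frac{\log N}{N}\Bigr)^{\frac{\beta_T}{2\beta_T+d}},\qquad
\zeta_N=\Bigl(\frac{\sqrt{\log N}}{N}\Bigr)^{\frac{1}{1+d/(4\beta_0)+d/(4\beta_T)}},\qquad
r_N=\max(\psi_N,\zeta_N).
\end{equation}
For large $N$ we have $r_N=\psi_N$ if and only if
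\begin{equation}\label{eq:threshold}
\beta_0\ \ge\ \beta_\star:=\frac{d\beta_T}{4\beta_T+3d}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item With independent starting points the minimax rate is $r_N$. So smoothness in $x$ affects the rate only below $\beta_\star$, which is less than both $\beta_T/3$ and $d/4$.
\item With sequentially chosen starting points the minimax rate is $\psi_N$, even if $q$ is only measurable in $x$.
\item Both rates are attained by forward simulation alone, without knowledge of $\beta_0$, $\beta_T$, $Q_0$ or $Q_T$. Reverse samples do not improve them.
\end{itemize}
For smooth $q$ we thus obtain every exponent below $1/2$, whereas the exponent in \cite{BS} is at most $2/(4+d)$. For $\beta_0=\beta_T\in(1,2]$ our lower bound exceeds that of \cite{BS} by a logarithmic factor. The same factor has to be added to the upper bound stated there; see Remark~\ref{rem:log}.

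Let us sketch the method. A Picard step for \eqref{eq:system} requires the function $F(z)=\int\rho_0(x)h(x)^{-1}q(x,z)\,dx$, where $h$ is itself an integral of $q$. If $\beta_0$ is small, $h$ cannot be estimated with the accuracy that we want for $F$. We replace $\rho_0/h$ by a random weight that is noisy at each point but has a very small bias after integration against $q$. The component of $q$ at a given scale in $z$ determines how small this bias must be. We therefore use a different weight at each scale, and select it from the data.

The contraction property of the Picard map in the Hilbert metric is due to Franklin and Lorenz \cite{FL} for matrices and to Chen, Georgiou and Pavon \cite{CGP} for densities. Most statistical work on the SBP, including \cite{PNW,BNPS,Bel,PPY}, treats the complementary situation in which $q$ is known and the marginals are sampled. Fitting an empirical joint law to known discrete marginals is studied in \cite{AB,LMPH}. For the problem considered here we know of no rates beyond those of \cite{BS}.

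Our tools come from the estimation of nonlinear functionals. Expanding around a pilot estimate, and truncating the multilinear terms to control their variance, follows Birg\'e and Massart \cite{BM}, Kerkyacharian and Picard \cite{KP} and Robins et al.\ \cite{RLTV}. The selection rule is of the type introduced by Goldenshluger and Lepski \cite{GL}. Transitions similar to \eqref{eq:threshold} were found for treatment effect curves by Kennedy et al.\ \cite{KBRW} and, for global losses, by Liu and Neykov \cite{LN}; see also \cite{BK}. Our lower bound of order $\zeta_N$ compares mixtures, as in \cite{RTLV,KBRW}. The sequential lower bound rests on the fact, familiar from noisy computation \cite{FRPU}, that learning $M$ noisy bits simultaneously costs an extra factor $\log M$.

Section~\ref{sec:fp} recalls the fixed point formulation and Section~\ref{sec:alg} defines the estimates. The convergence results are stated in Section~\ref{sec:conv}, applied to the bridge process in Section~\ref{sec:sim}, and proved in Section~\ref{sec:proofs}. Two appendices contain the approximation and deviation bounds that we use.

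\section{The Schr\"odinger system as a fixed point equation}\label{sec:fp}

The densities $\rho_0,\rho_T$ are known, are bounded by $\rho_{\max}$, and vanish outside compact sets $\sS_0,\sS_T$. Suppose that $0<q_{\min}\le q\le q_{\max}$ on $\sS_0\times\sS_T$ and put $R=q_{\max}/q_{\min}$. For positive Borel functions $f,g$ on a common set, bounded away from $0$ and $\infty$, the Hilbert metric is
\[
d_H(f,g)=\sup\log(f/g)-\inf\log(f/g).
\]
For such a function $g$ on $\sS_T$ define
\begin{equation}\label{eq:C}
w=\frac{\rho_T}{g},\qquad h(x)=\int q(x,z)w(z)\,dz,\qquad
\nu=\frac{\rho_0}{h},\qquad \cC[g](z)=\int\nu(x)q(x,z)\,dx ,
\end{equation}
where $w$ and $\nu$ are zero outside $\sS_T$ and $\sS_0$. The following lemma is known \cite{CGP}; we include a short proof.

\begin{lemma}\label{lem:contr}
We have $d_H(\cC[f],\cC[g])\le\kappa\,d_H(f,g)$ on $\sS_T$, with $\kappa=(1-1/R)^2$. The equation $\cC[g^\star]=g^\star$ has a solution, which is unique up to a constant factor. For $g=g^\star$, the pair $(\nu_0,\nu_T)=(\nu,w)$ solves \eqref{eq:system}.
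\end{lemma}

\begin{proof}
Let $f_t=f_0^{1-t}f_1^t$. The $t$-derivative of $\log\int q(x,z)\rho_T(z)f_t(z)\,dz$ is the mean of $\log(f_1/f_0)$ under the probability density proportional to $q(x,\cdot)\rho_Tf_t$. For every $x\in\sS_0$, this density is at least $1/R$ times the one proportional to $\rho_Tf_t$. The oscillation of the derivative in $x$ is therefore at most $(1-1/R)d_H(f_0,f_1)$. The same holds for the second integral in \eqref{eq:C}, and taking reciprocals preserves $d_H$. This proves the contraction. Banach's theorem gives $g^\star$, unique up to a factor, with $\cC[g^\star]$ proportional to $g^\star$. The two are equal because $\int\rho_T\,\cC[g]/g=1$ for every $g$.
\end{proof}

We work in the set $\mathcal G$ of Borel functions $g:\sS_T\to[1,2R]$. For $g\in\mathcal G$ and $F=\cC[g]$,
\begin{equation}\label{eq:apriori}
w\le\rho_{\max},\qquad \frac{q_{\min}}{2R}\le h\le q_{\max}\ \text{ on }\sS_0,\qquad
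\inf_{\sS_T}F\ge\frac1R,\qquad \sup_{\sS_T}F\le R\inf_{\sS_T}F .
\end{equation}

\section{Iterative estimation procedure}\label{sec:alg}

Fix sets $U_0\supset\sS_0$ and $U_T\supset\sS_T$ that are finite unions of closed cubes of some cubic lattice. They can be chosen inside any neighbourhoods of $\sS_0$ and $\sS_T$. The H\"older norms $\|\cdot\|_\beta$ on these sets are defined in Appendix~\ref{app:proj}.

\begin{assump}\label{ass:q}
The transition density $q$ is Borel, $q\ge q_{\min}$ on $\sS_0\times\sS_T$, $q\le q_{\max}$ on $U_0\times U_T$, and
\[
\sup_{z\in U_T}\|q(\cdot,z)\|_{\beta_0}\le B_q,\qquad
\sup_{x\in U_0}\|q(x,\cdot)\|_{\beta_T}\le B_q .
\]
\end{assump}

We denote this class by $\cQ(\beta_0,\beta_T)$. In $\cQ(0,\beta_T)$ the first H\"older condition is dropped. We distinguish two designs.
\begin{itemize}
\item In the \emph{independent design} we observe $N$ independent pairs $(x^i,z^i)$ with density $\phi_0(x)q(x,z)$. Here $\phi_0$ is a known density with $\phi_0\ge\phi_{\min}>0$ on $U_0$.
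\item In the \emph{sequential design} we make at most $N$ calls to the simulator. Each call returns a new copy of $X_T^x$, at a point $x$ that may depend on earlier results and on auxiliary randomness.
\end{itemize}
Only simulator calls are counted; integrals of known functions are treated as exact.

Fix an integer $\bar\beta\ge1$, the largest smoothness to be exploited. We call $d$, $\bar\beta$, the lattice, $U_0$, $U_T$, $q_{\min}$, $q_{\max}$, $\rho_{\max}$ and $\phi_{\min}$ the \emph{structural parameters}. The procedures depend on them, but not on $\beta_0$, $\beta_T$ or $B_q$.

For real $k\ge1$, let $P_k$ be the orthogonal projection onto piecewise polynomials of degree at most $\bar\beta$ on a dyadic partition of $U_0$, or of $U_T$, into about $k$ cubes (Appendix~\ref{app:proj}). It acts on measures through its kernel. Given a batch size $n$, put
\[
\lambda=\log n,\qquad M_j=2^{jd},\qquad J=\lfloor d^{-1}\log_2n\rfloor .
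\]
On $U_T$ let $D_0=P_1$ and $D_j=P_{M_j}-P_{M_{j-1}}$ for $j\ge1$. The kernel $D_j(z,z')$ is set to zero for $z'\notin U_T$. We first fix $g\in\mathcal G$, with $w,h,\nu$ as in \eqref{eq:C}, and estimate $F=\cC[g]$ on $U_T$ through its components $D_jF$.

\subsection{One step in the independent design}\label{sec:indep}
Take nine batches of $n$ pairs. For batch $s$, let $\wh q_s$ be the restriction to $U_0\times U_T$ of $n^{-1}\sum_i\phi_0(x^i)^{-1}\delta_{(x^i,z^i)}$, and let
\[
\wh h_s(dx)=\int w(z)\,\wh q_s(dx,dz).
\]
The means of these random measures have the densities $q$ and $h$. The pilot estimate is $\bar h=P_{\sqrt n}\wh h_8$. We replace it by the constant $q_{\max}$ unless $\inf_{\sS_0}\bar h\ge q_{\min}/(4R)$ and $\|\bar h\|_\infty\le2q_{\max}$. Let $\omega_m=\rho_0/\bar h^{m+1}$ on $\sS_0$, and $\omega_m=0$ elsewhere.

Let $\mathcal K=\{n,2n,4n,\dots\}\cap[n,n^2]$. For $k\in\mathcal K$ we use the resolutions
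\[
(p_0,p_1,p_2,p_3,p_4)=(1,\ n,\ \sqrt{nk},\ k,\ n^4)
\]
and the bands $\Pi_0=P_{p_1}$ and $\Pi_l=P_{p_{l+1}}-P_{p_l}$, $l=1,2,3$. With
\[
\Lambda_m=\Bigl\{(l_0,\dots,l_m)\in\{0,1,2,3\}^{m+1}:\ \sum_il_i-\max_il_i\le2\Bigr\},
\]
define the weight
\begin{equation}\label{eq:weight}
\wh\nu_k=\sum_{m=0}^7(-1)^m\sum_{l\in\Lambda_m}
\Pi_{l_0}\Bigl(\omega_m\prod_{s=1}^m\Pi_{l_s}(\wh h_s-\bar h)\Bigr).
\end{equation}
This is an empirical Taylor expansion of $\rho_0/h$ from which the terms of large variance have been removed. For $0\le j\le J$ and a constant $C_0$, put
\begin{align*}
\wh F_{j,k}(z)&=\iint\wh\nu_k(x)D_j(z,z')\,\wh q_9(dx,dz'),\\
\sigma_{j,k}&=C_0\Bigl(\|\wh\nu_k\|_2\sqrt{\frac{M_j\lambda}{n}}
+\|\wh\nu_k\|_\infty\frac{M_j\lambda}{n}+\lambda^7\frac{\sqrt k}{n}\Bigr).
\end{align*}
We add the candidate $k=0$, with $\wh F_{j,0}=0$ and $\sigma_{j,0}=0$. Let $\wh k_j$ be the smallest minimizer of $\Gamma_j(k)+\sigma_{j,k}$ over $\mathcal K\cup\{0\}$, where
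\[
\Gamma_j(k)=\max_{k'\ge k}\bigl(\|\wh F_{j,k}-\wh F_{j,k'}\|_\infty-\sigma_{j,k}-\sigma_{j,k'}\bigr)_+ .
\]
The estimate of $\cC[g]$ is $\wh\cC_n[g]=\sum_{j=0}^J\wh F_{j,\wh k_j}$. It uses $9n$ calls.

\subsection{One step in the sequential design}\label{sec:seq}
Draw $x^1,\dots,x^n$ independently from $\rho_0$. From $x^i$, run the simulator repeatedly and accept an endpoint $z$ with probability $w(z)/\rho_{\max}$. Let $\tau_i$ be the number of runs up to and including the first acceptance. Given $x^i$, it is geometric with parameter
\[
h(x^i)/\rho_{\max}\ \ge\ \pi_0:=q_{\min}/(2R\rho_{\max}).
\]
Let $z^i$ be the endpoint of one further run from $x^i$, and put
\begin{gather*}
\wt F_j(z)=\frac1{n\rho_{\max}}\sum_{i=1}^n\tau_iD_j(z,z^i),\qquad
\sigma_j=C_0\Bigl(\sqrt{\frac{M_j\lambda}{n}}+\frac{M_j\lambda}{n}\Bigr),\\
\wt\cC_n[g]=\sum_{j=0}^J\wt F_j\,1\{\|\wt F_j\|_\infty>2\sigma_j\}.
\end{gather*}
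If this would take more than $3n/\pi_0$ calls, we stop and set $\wt\cC_n[g]=1$.

\subsection{The iteration}\label{sec:iter}
For a bounded function $f$ on $\sS_T$, let $\mathcal T[f]=f/\inf f$ if $0<\sup f\le2R\inf f$, and $\mathcal T[f]=1$ otherwise. Then $\mathcal T[f]\in\mathcal G$. Put $L=\lceil R\log N\rceil$ and $\wh g_0=1$. In the independent design, define
\begin{equation}\label{eq:iter}
\wh g_\ell=\mathcal T\bigl[\wh\cC_{n_\ell}[\wh g_{\ell-1}]\bigr],\qquad
n_\ell=\Bigl\lfloor\frac{N/9}{(L-\ell+1)(L-\ell+2)}\Bigr\rfloor,\qquad \ell=1,\dots,L,
\end{equation}
with new samples at each step. In the sequential design, replace $\wh\cC$ by $\wt\cC$ and $N/9$ by $\pi_0N/3$. Since $\sum_{i\ge1}1/(i(i+1))=1$, the whole iteration uses at most $N$ calls.

\section{Convergence analysis}\label{sec:conv}

\subsection{Upper bounds}
In this subsection $C_0$ is a sufficiently large constant that depends only on the structural parameters. The constants in $\lesssim$, and the meaning of ``large'' for $n$ and $N$, may also depend on $\beta_0$, $\beta_T$ and $B_q$. The rates are those of \eqref{eq:rates}.

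\begin{proposition}\label{prop:step}
Let $\beta_0,\beta_T\in(0,\bar\beta]$. For large $n$ and all $g\in\mathcal G$,
\begin{align}
\E\bigl[1\wedge\|\wh\cC_n[g]-\cC[g]\|_\infty\bigr]&\lesssim r_n
&&\text{if } q\in\cQ(\beta_0,\beta_T),\label{eq:step1}\\
\E\bigl[1\wedge\|\wt\cC_n[g]-\cC[g]\|_\infty\bigr]&\lesssim \psi_n
&&\text{if } q\in\cQ(0,\beta_T).\label{eq:step2}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\beta_0,\beta_T\in(0,\bar\beta]$ and let $N$ be large. The iteration \eqref{eq:iter} satisfies
\begin{align*}
\sup_{q\in\cQ(\beta_0,\beta_T)}\E_q\bigl[d_H(\wh g_L,g^\star)\bigr]&\lesssim r_N
&&\text{in the independent design,}\\
\sup_{q\in\cQ(0,\beta_T)}\E_q\bigl[d_H(\wh g_L,g^\star)\bigr]&\lesssim\psi_N
&&\text{in the sequential design.}
\end{align*}
\end{theorem}

\begin{corollary}
Scale $\wh g_L$ and $g^\star$ to have integral one over $\sS_T$. Then the same bounds hold for $\E\|\wh g_L-g^\star\|_\infty$ and for $\E\|\rho_T/\wh g_L-\nu_T\|_\infty$.
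\end{corollary}

Indeed, after this scaling $\|\log(\wh g_L/g^\star)\|_\infty\le d_H(\wh g_L,g^\star)$, and both functions lie between $(2R|\sS_T|)^{-1}$ and $2R/|\sS_T|$.

\begin{remark}
The analysis of the independent design uses only that $\wh q_s$ is an empirical measure with bounded weights and mean density $q$. We may therefore exchange the roles of $x$ and $z$. The same forward samples then estimate $\rho_0/\nu_0$ at the rate $r_N$ with $\beta_0$ and $\beta_T$ exchanged.
\end{remark}

\begin{remark}
The smoothness hypothesis of \cite[Prop.~6]{BS} has a slightly different form. It concerns $\phi_0\,q(\cdot,z)$ for $z\in\sS_T$ and $q(x,\cdot)\phi_T$ for $x\in\sS_0$, where $\phi_T$ is the density of the reverse starting points. The rate $\psi_N$ also holds under that hypothesis, with the common order $\beta$ known, as it is there. To see this, pass to the kernel $\phi_0q\phi_T$, whose fixed point is $\phi_Tg^\star$, by using the weights $\phi_T(z^i)$ in $\wh q_s$. Compute the pilot at resolution $M=(n/\lambda)^{d/(2\beta+d)}$, and estimate $F$ by $P_M\int\omega_0(x)\,\wh q_9(dx,\cdot)$. By \eqref{eq:P2}, \eqref{eq:P3} and \eqref{eq:bern}, both have error $O(\psi_n)$ with probability $1-O(1/n)$. The iteration and its analysis are unchanged.
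\end{remark}

\subsection{Lower bounds}
Let $\cQ^\circ(\beta_0,\beta_T)$ consist of the smooth, strictly positive $q\in\cQ(\beta_0,\beta_T)$ with $\int_{\R^d}q(x,z)\,dx=1$ for all $z$. For these kernels a \emph{reverse call} at $z$ returns $Y_T^z\sim q(\cdot,z)$ and $\mathcal Y_T^z=1$, so that \eqref{eq:reverse} holds. Recall that $Q_0(z)=\int_{\sS_0}q(x,z)\,dx$ and $Q_T(x)=\int_{\sS_T}q(x,z)\,dz$.

\begin{theorem}\label{thm:lower}
Let $\beta_0,\beta_T>0$. Suppose that $\sS_T$ contains a cube, that $\rho_0$ is bounded away from zero on some cube, and that $q_{\min}<\min(q_{\max},B_q,2^{-d}|\sO|^{-1})$ for an open cube $\sO\supset U_0\cup U_T$. Then the following hold for large $N$, with constants that do not depend on $N$.
\begin{enumerate}
\item[(i)] Over all estimates based on $N$ sequentially chosen forward or reverse calls,
\[
\inf_{\wh g}\sup_{q\in\cQ^\circ(\beta_0,\beta_T)}\E_q\bigl[d_H(\wh g,g^\star)\bigr]\gtrsim\psi_N .
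\]
If $\rho_0$ is not a.e.\ constant on $\sS_0$, this remains true when $Q_0$ and $Q_T$ are given.
\item[(ii)] Let $\phi_0,\phi_T$ be bounded densities. Over all estimates based on $N$ forward and $N$ reverse calls, at independent starting points drawn from $\phi_0$ and $\phi_T$ respectively,
\[
\inf_{\wh g}\sup_{q\in\cQ^\circ(\beta_0,\beta_T)}\E_q\bigl[d_H(\wh g,g^\star)\bigr]\gtrsim r_N .
\]
\end{enumerate}
\end{theorem}

Both rates in Theorem~\ref{thm:upper} are therefore optimal, and adaptation costs only a constant factor. This differs from quadratic functionals of rough densities, where adaptation costs a logarithm \cite{EL}. For $\beta_0<\beta_\star$, the sequential design is better than the independent one by a power of $N$.

\begin{remark}\label{rem:log}
Take cubes for $\sS_0,\sS_T$, marginals bounded away from zero on them with $\rho_0$ nonconstant, uniform $\phi_0,\phi_T$, and $\beta_0=\beta_T=\beta\in(1,2]$. The kernels used for (i) then satisfy the hypotheses of \cite[Prop.~6]{BS} with fixed constants. So the bound $N^{-\beta/(2\beta+d)}$ of \cite[Cor.~7]{BS} cannot hold uniformly under those hypotheses with $2N$ paths in total. The logarithm is lost in the last corollary of \cite[App.~F]{BS}. There $\E\sup_zK^2((z-X)/\delta)$ is bounded by a multiple of $\delta^d$, although it is of order one. If that algorithm is instead read as drawing $2N$ new paths in each of about $\log N$ steps, its stated rate is $\psi$ evaluated at the total number of paths. Like the lower bound of \cite{BS}, ours concerns a class of transition kernels observed through endpoints. We do not claim that these kernels come from diffusions.
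\end{remark}

\section{Simulation of the estimated bridge}\label{sec:sim}

For $g\in\mathcal G$, let $\PP^g$ be the following law on paths. The starting point has density $\rho_0$, and given $X_0=x$ the path has density $w(X_T)/h(x)$ with respect to the law of $X^x$. The Schr\"odinger bridge is $\PP^{g^\star}$. A run accepted in Section~\ref{sec:seq} has exactly the law $\PP^g$, and takes at most $1/\pi_0$ runs on average to obtain.

Given $X_0$, the variable $\xi=\log(d\PP^g/d\PP^{g^\star})$ ranges over an interval of length at most $d_H(g,g^\star)$, and $e^\xi$ has mean one under $\PP^{g^\star}$. Hoeffding's lemma gives
\[
\KL(\PP^{g^\star}\|\PP^g)\le\tfrac18\,d_H(g,g^\star)^2 .
\]
By Pinsker's inequality, the bounds of Theorem~\ref{thm:upper} therefore also hold for the expected total variation distance between $\PP^{\wh g_L}$ and the bridge, on the whole interval $[0,T]$.

\section{Proofs}\label{sec:proofs}

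We write $\langle\cdot,\cdot\rangle$ for the integral over $U_0$ of a function against a function or a measure. The phrase ``$\xi\lesssim\xi'$ w.h.p.'' means that for every $D>0$ there is a constant $C_D$ with $\PP(\xi>C_D\xi')\le C_Dn^{-D}$. Polynomially many such bounds, with uniform constants, hold simultaneously w.h.p. Throughout, $b=\beta_T/d$ and $\eta_j=M_j^{-b}$.

\subsection{Proof of Proposition~\ref{prop:step}: independent design}
Put $a=\min(\beta_0,\beta_\star)/d$ and $r=r_n$. Then $a<b/3$. For large $n$, replacing $\beta_0$ by $ad$ does not change $r$, so
\begin{equation}\label{eq:r}
r^{2+1/b}\ge\frac{\lambda}{n},\qquad r^{2+1/(2a)+1/(2b)}\ge\frac{\lambda}{n^2}.
\end{equation}
Let $f_{j,z}(x)=\int D_j(z,z')q(x,z')\,dz'$, so that $D_jF(z)=\langle\nu,f_{j,z}\rangle$. We apply \eqref{eq:P2} to the sections of $q$ and use that $w$, $\nu$ and $D_j(z,\cdot)$ have bounded $L^1$ norms. For all $p\ge1$ this gives
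\begin{equation}\label{eq:approx}
\|h-P_ph\|_\infty+\|f_{j,z}-P_pf_{j,z}\|_\infty\lesssim p^{-a},\qquad
\|f_{j,z}\|_\infty\lesssim\eta_j,\qquad \|F-P_pF\|_\infty\lesssim p^{-b}.
\end{equation}
Let $\E'$ denote expectation given batch 8, and let $\Delta=h-\bar h$. By \eqref{eq:P3}, \eqref{eq:bern} and \eqref{eq:approx}, we have $\|P_{\sqrt n}\wh h_8-h\|_\infty\lesssim n^{-a/2}+n^{-1/4}\lambda^{1/2}$ w.h.p. On this event, for large $n$, the pilot is not replaced and
\begin{equation}\label{eq:pilot}
\|\Delta\|_\infty^8\lesssim \delta_n:=n^{-4a}+n^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 1: bias.} We claim that, if \eqref{eq:pilot} holds, then for $k\in\mathcal K$ and $f=f_{j,z}$
\begin{equation}\label{eq:bias}
|\langle\E'\wh\nu_k-\nu,f\rangle|\lesssim k^{-a}\min(\eta_j,k^{-a})+\delta_n .
\end{equation}
Since the batches are independent and the $\Pi_l$ are symmetric,
\[
\langle\E'\wh\nu_k,f\rangle=\sum_{m=0}^7(-1)^m\sum_{l\in\Lambda_m}T_l,\qquad
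T_l=\int\omega_m\,(\Pi_{l_0}f)\prod_{s=1}^m\Pi_{l_s}\Delta .
\]
We have $P_p\bar h=\bar h$ for $p\ge n$, and hence $\|\Delta-P_p\Delta\|_\infty\lesssim p^{-a}$ for these $p$. The sum of $T_l$ over \emph{all} $l\in\{0,1,2,3\}^{m+1}$ is therefore
\[
\int\omega_m(P_{n^4}f)(P_{n^4}\Delta)^m=\int\omega_mf\Delta^m+O(n^{-4a}).
\]
Moreover $\nu=\sum_{m=0}^7(-1)^m\omega_m\Delta^m+\nu\,(\Delta/\bar h)^8$ on $\sS_0$. It remains to bound $T_l$ for $l\notin\Lambda_m$.

For $i=0,\dots,3$ we have $\|\Pi_i\Delta\|_\infty\lesssim p_i^{-a}$ and $\|\Pi_if\|_\infty\lesssim\min(\eta_j,p_i^{-a})$. So
\[
|T_l|\lesssim\min\Bigl\{\Bigl(\prod_{s=0}^mp_{l_s}\Bigr)^{-a},\ \eta_j\Bigl(\prod_{s=1}^mp_{l_s}\Bigr)^{-a}\Bigr\}.
\]
Let $l\notin\Lambda_m$. After a largest entry is removed, the remaining entries sum to at least 3. There are three cases for the first product.
\begin{itemize}
\item If the second largest entry is 3, the product is at least $k^2$.
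\item If it is 2, there is a third nonzero entry, and the product is at least $nk\cdot n$.
\item If it is 1, there are at least four nonzero entries, and the product is at least $n^4$.
\end{itemize}
As $k\le n^2$, the first product is at least $k^2$ in every case. Also $l_1+\dots+l_m\ge3$, so either one of these entries is 3 or two of them are nonzero. The second product is thus at least $\min(k,n^2)=k$. This proves \eqref{eq:bias}.

\smallskip\noindent\emph{Step 2: fluctuations.} Expand each band in \eqref{eq:weight} into projections. Given batch 8, $\wh\nu_k$ becomes a signed sum of a bounded number of functions of the form treated in Lemma~\ref{lem:prod}. A band with index $i\le2$ involves resolutions at most $p_{i+1}=n(k/n)^{i/2}$. By the definition of $\Lambda_m$, all resulting tuples of resolutions are $(k/n)$-admissible. The lemma gives $\E\|\wh\nu_k\|_2^2\lesssim k/n$ and, w.h.p.,
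\begin{equation}\label{eq:nubounds}
\|\wh\nu_k\|_\infty\lesssim\lambda^7\frac kn,\qquad
|\langle\wh\nu_k-\E'\wh\nu_k,f_{j,z}\rangle|\lesssim\lambda^7\frac{\sqrt k}{n}.
\end{equation}
Here we used only $\|f_{j,z}\|_\infty\lesssim q_{\max}$. Next, \eqref{eq:bern} for batch 9 gives, w.h.p.,
\[
|\wh F_{j,k}(z)-\langle\wh\nu_k,f_{j,z}\rangle|\lesssim
\|\wh\nu_k\|_2\sqrt{M_j\lambda/n}+\|\wh\nu_k\|_\infty M_j\lambda/n .
\]
The constants in these bounds are structural. The function $z\mapsto\wh F_{j,k}(z)-\langle\E'\wh\nu_k,f_{j,z}\rangle$ lies in the range of $P_{M_j}$, so by \eqref{eq:P3} it suffices to control it at $O(n)$ points. For a large enough structural $C_0$, we obtain an event $\Omega$ of probability $1-O(1/n)$ on which \eqref{eq:pilot} and the first bound in \eqref{eq:nubounds} hold, and
\begin{equation}\label{eq:good}
\|\wh F_{j,k}-D_jF\|_\infty\le e_{j,k}+\sigma_{j,k}\qquad\text{for all } j\le J,\ k\in\mathcal K\cup\{0\}.
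\end{equation}
Here $e_{j,0}=C(\eta_j+\delta_n)$, and $e_{j,k}$ is $C$ times the right side of \eqref{eq:bias} for $k\in\mathcal K$. The constant $C$ may depend on the smoothness parameters. Note that $e_{j,k}$ is nonincreasing in $k$.

\smallskip\noindent\emph{Step 3: the selection rule.} On $\Omega$, \eqref{eq:good} gives $\Gamma_j(k)\le2e_{j,k}$. By the definition of $\wh k_j$, for every $k$,
\[
\|\wh F_{j,\wh k_j}-\wh F_{j,k}\|_\infty\le\Gamma_j(\wh k_j\wedge k)+\sigma_{j,\wh k_j}+\sigma_{j,k}
\le2\bigl(\Gamma_j(k)+\sigma_{j,k}\bigr).
\]
Hence, for any deterministic $k_0,\dots,k_J\in\mathcal K\cup\{0\}$,
\begin{equation}\label{eq:oracle}
\E\bigl[1\wedge\|\wh\cC_n[g]-F\|_\infty\bigr]\lesssim
\sum_{j=0}^J\bigl(e_{j,k_j}+\E[\sigma_{j,k_j}1_\Omega]\bigr)+n^{-b}+n^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 4: choice of the resolutions.} By \eqref{eq:r}, each of $n^{-b}$, $n^{-1/2}$ and $\delta_n$ is smaller than $r$ by a power of $n$. Such terms may be ignored, even when multiplied by a power of $\lambda$. If $\eta_j\le r$ we take $k_j=0$. These levels contribute $O(r)$ to \eqref{eq:oracle}.

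For the remaining levels put
\[
t_j=\eta_j/\sqrt r,\qquad k_j^*=r^{-1/(2a)}\min\bigl(t_j^{1/(2b)},t_j^{2/b}\bigr).
\]
Since $M_j=r^{-1/(2b)}t_j^{-1/b}$, the second inequality in \eqref{eq:r} yields
\begin{equation}\label{eq:kM}
k_j^*M_j\lambda/n^2\le r^2\min\bigl(t_j^{-1/(2b)},t_j^{1/b}\bigr).
\end{equation}
In particular $k_j^*\le n^2$. Let $k_j$ be the largest element of $\mathcal K$ not exceeding $n\vee k_j^*$. Then $k_j\ge k_j^*/2$, and
\[
k_j^{-a}\min(\eta_j,k_j^{-a})\lesssim
\begin{cases}r\,t_j^{-a/b},& t_j\ge1,\\ r\,t_j^{1-2a/b},& t_j<1.\end{cases}
\]
The $t_j$ form a geometric sequence and $2a<b$, so these terms sum to $O(r)$.

Put $y_j=\sqrt{k_jM_j\lambda}/n$. We use $k_j\le n+k_j^*$, the bound $M_j\le r^{-1/b}$, \eqref{eq:r} and \eqref{eq:kM} to get
\[
\sum_jy_j\le\sum_j\sqrt{M_j\lambda/n}+r\sum_j\min\bigl(t_j^{-1/(4b)},t_j^{1/(2b)}\bigr)\lesssim r .
\]
By Step 2,
\[
\E[\sigma_{j,k_j}1_\Omega]\lesssim y_j+\lambda^7y_j^2+\lambda^7\sqrt{k_j}/n .
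\]
Since $t_j\le r^{-1/2}$, we have $k_j^*\le r^{-1/(2a)-1/(4b)}\le n^2r^{2+1/(4b)}$. Thus $\sqrt{k_j}/n\le n^{-1/2}+r^{1+1/(8b)}$. As $r$ decays like a power of $n$ and $J\lesssim\lambda$, all three terms sum to $O(r)$. This proves \eqref{eq:step1}. \qed

\subsection{Proof of Proposition~\ref{prop:step}: sequential design}
Consider the variables of Section~\ref{sec:seq} without the stopping rule. By Chebyshev's inequality, $\sum_i(\tau_i+1)\le3n/\pi_0$ with probability $1-O(1/n)$, and then the rule has no effect. Given $x^i$, the variables $\tau_i$ and $z^i$ are independent and $\E[\tau_i\mid x^i]=\rho_{\max}/h(x^i)$. Hence $\E\wt F_j=D_jF$. For integers $p\ge2$,
\[
\E[\tau_i^p\mid x^i]\le p!\,\pi_0^{-p},\qquad
\E\bigl[|D_j(z,z^i)|^p\mid x^i\bigr]\le C^pM_j^{p-1},
\]
with a structural constant $C$. Bernstein's inequality and \eqref{eq:P3} show that, for large enough $C_0$, we have $\|\wt F_j-D_jF\|_\infty\le\sigma_j$ for all $j\le J$ with probability $1-O(1/n)$.

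On this event, a retained level has $\|D_jF\|_\infty>\sigma_j$ and a discarded level has $\|D_jF\|_\infty\le3\sigma_j$. The error at level $j$ is therefore at most $3\min(\sigma_j,\|D_jF\|_\infty)$. The last bound in \eqref{eq:approx} needs no regularity in $x$, so the total error is at most a constant times $\sum_j\min(\sigma_j,\eta_j)+n^{-b}$. Splitting the sum at $\eta_j=\psi_n$ gives \eqref{eq:step2}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $g\in\mathcal G$, $F=\cC[g]$, and let $f$ be a function with $e=\sup_{\sS_T}|f-F|$. If $e\le1/(3R)$, then \eqref{eq:apriori} gives $|f/F-1|\le Re\le1/3$. In that case $\mathcal T[f]$ is a multiple of $f$ and $d_H(\mathcal T[f],F)\le3Re$. In all cases $d_H(\mathcal T[f],F)\le\log(2R^2)$. Hence $d_H(\mathcal T[f],F)\lesssim1\wedge e$.

The samples of step $\ell$ are new, so Proposition~\ref{prop:step} applies conditionally on $\wh g_{\ell-1}$. Together with Lemma~\ref{lem:contr} it gives
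\[
\E\,d_H(\wh g_\ell,g^\star)\le Cr_{n_\ell}+\kappa\,\E\,d_H(\wh g_{\ell-1},g^\star).
\]
For large $N$ all $n_\ell$ are large and $n_{L+1-i}\gtrsim N/i^2$. Also $r_n\le(N/n)r_N$ for $2\le n\le N$, and $\kappa^L\le N^{-2}$. Therefore
\[
\E\,d_H(\wh g_L,g^\star)\lesssim r_N\sum_{i\ge1}i^2\kappa^{i-1}+N^{-2}\log R\lesssim r_N .
\]
In the sequential design the same argument applies with $\psi$ in place of $r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use the following form of Fano's inequality. If $E_1,\dots,E_M$ are disjoint events with $\PP_m(E_m)\ge1/2$, then for every probability measure $\PP_0$
\begin{equation}\label{eq:fano}
\frac1M\sum_{m=1}^M\KL(\PP_m\|\PP_0)\ge\frac12\log M-\log2 .
\end{equation}
Indeed, data processing gives $\KL(\PP_m\|\PP_0)\ge-\frac12\log\PP_0(E_m)-\log2$, and \eqref{eq:fano} follows by Jensen's inequality.

\smallskip\noindent\emph{The kernels.} Fix $c$ with $q_{\min}<c<\min(q_{\max},B_q,2^{-d}|\sO|^{-1})$. There is a smooth positive probability density $Q$ on $\R^d$ that equals $c$ on $\sO-\sO$. Let $u,v\in C_c^\infty(\sO)$ have integral zero and be bounded uniformly in $N$. Put
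\[
q_{u,v}(x,z)=Q(x-z)+c\,\eps\,u(x)v(z).
\]
This kernel integrates to one in each variable. It belongs to $\cQ^\circ(\beta_0,\beta_T)$ whenever $\eps(1+\|u\|_{\beta_0}+\|v\|_{\beta_T})$ is below a fixed small constant.

On $\sS_0\times\sS_T$ it equals $c(1+\eps uv)$. So \eqref{eq:system} shows that $g^\star\propto1+tv$ and $\nu_0\propto\rho_0/(1+\eps su)$, where
\[
t=\eps\,\frac{\int\nu_0u}{\int\nu_0},\qquad s=\frac{\int\nu_Tv}{\int\nu_T}.
\]
Write $\bar u=\int\rho_0u$ and $\bar v=\int\rho_Tv$. Since $t=O(\eps)$ and $\nu_T\propto\rho_T/(1+tv)$, we have $s=\bar v+O(\eps)$. Expanding $\nu_0$ then gives
\begin{equation}\label{eq:t}
g^\star\propto1+tv,\qquad t=\eps\bar u-\eps^2\bar v\Bigl(\int\rho_0u^2-\bar u^2\Bigr)+O(\eps^3).
\end{equation}

Fix $\Psi\in C_c^\infty((0,1)^d)$ with $\int\Psi=0$ and $\max\Psi=\|\Psi\|_\infty=1$. Divide a cube in $\sS_T$ into $M$ congruent cubes, and let $v_1,\dots,v_M$ be the copies of $\Psi$ dilated and translated to them. Then $\|v_m\|_2^2\asymp1/M$, and a combination of the $v_m$ with coefficients in $[-1,1]$ has $\beta_T$-norm $O(M^b)$. All $v_m$ vanish at some common point $z_0\in\sS_T$. Below, $\gamma\in(0,1)$ is a small constant, and the implied constants do not depend on it.

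\smallskip\noindent\emph{Proof of (i).} The functions $1_{\sO}$ and $\rho_0$ are linearly independent, so there is $u\in C_c^\infty(\sO)$ with $\int u=0$ and $\bar u=1$. If $\rho_0$ is not a.e.\ constant on $\sS_0$, then $1_{\sO},1_{\sS_0},\rho_0$ are linearly independent, and we also require $\int_{\sS_0}u=0$. Take
\[
M\asymp(N/\log N)^{1/(2b+1)},\qquad \eps=\gamma M^{-b}\asymp\gamma\psi_N .
\]
For $\xi\in\{-1,1\}^M$ let $q_\xi=q_{u,v}$ with $v=\sum_m\xi_mv_m$. For small $\gamma$ these kernels lie in $\cQ^\circ(\beta_0,\beta_T)$. When $\int_{\sS_0}u=0$, they all have the same $Q_0$ and $Q_T$.

By \eqref{eq:t}, $t=\eps+O(\eps^2)$ for every $\xi$. If $\xi_m\ne\xi'_m$, compare the ratio of the two fixed points at $z_0$ and at a maximum of $v_m$. This gives $d_H(g^\star_\xi,g^\star_{\xi'})\ge\eps$ for large $N$. Suppose that some estimate has risk at most $\eps/4$ at every $q_\xi$. The events $E_\xi=\{d_H(\wh g,g_\xi^\star)<\eps/2\}$ are then disjoint, and $\PP_\xi(E_\xi)\ge1/2$. Here $\PP_\xi$ is the law of all calls, results and auxiliary randomness. Let $\xi^m$ be $\xi$ with its $m$th sign reversed. Apply \eqref{eq:fano} with $\PP_0=\PP_\xi$ and $\PP_m=\PP_{\xi^m}$, average over $\xi$, and substitute $\xi^m$ for $\xi$. This gives
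\begin{equation}\label{eq:avg}
\frac1{2^MM}\sum_\xi\sum_m\KL(\PP_\xi\|\PP_{\xi^m})\ge\frac12\log M-\log2 .
\end{equation}

For a single call, we bound the divergence between the results under $q_\xi$ and $q_{\xi^m}$ by the $\chi^2$-divergence. It is $O(\eps^2\|v_m\|_2^2)$ for a forward call and $O(\eps^2v_m(z)^2)$ for a reverse call at $z$. In both cases the sum over $m$ is $O(\eps^2)$, wherever the call is made. The chain rule yields $\sum_m\KL(\PP_\xi\|\PP_{\xi^m})\lesssim N\eps^2$. So the left side of \eqref{eq:avg} is $O(N\eps^2/M)=O(\gamma^2\log N)$. Since $\log M\asymp\log N$, this is a contradiction for small $\gamma$.

\smallskip\noindent\emph{Proof of (ii).} By (i), we may assume that $\beta_0<\beta_\star$, and we must prove the bound $\zeta_N$. With $a=\beta_0/d$, take
\[
\eps=\gamma\zeta_N^{1/2},\qquad k\asymp\zeta_N^{-1/(2a)},\qquad M\asymp\zeta_N^{-1/(2b)},
\]
where $k$ and $M$ are $d$th powers of integers. Since $1/a>4+3/b$, we have $k\ge N$ for large $N$. Also $\log M\asymp\log N$ and
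\begin{equation}\label{eq:calib}
N^2\eps^4/(kM)\asymp\gamma^4\log N .
\end{equation}

Divide a cube on which $\rho_0$ is bounded below into congruent cubes $I_1,\dots,I_k$. In $I_i$ place two copies of $\Psi$ on nonoverlapping cubes of half the side length. Let $u_i$ be a combination of them, with a unit vector of coefficients, such that $\int\rho_0u_i=0$. Then $\int u_i=0$ and $\|u_i\|_2^2\asymp1/k$. For $\xi\in\{-1,1\}^k$, the function $u_\xi=\sum_i\xi_iu_i$ satisfies
\[
\bar u_\xi=0,\qquad \int\rho_0u_\xi^2\asymp1,\qquad \|u_\xi\|_{\beta_0}\lesssim k^a .
\]
Fix $v_0\in C_c^\infty(\sO)$ with $\int v_0=0$ and $v_0=1$ on $\sS_T$. Put
\[
q_{\xi,0}=q_{u_\xi,v_0},\qquad q_{\xi,m}=q_{u_\xi,v_0+v_m},\quad m=1,\dots,M .
\]
For small $\gamma$ these kernels lie in $\cQ^\circ(\beta_0,\beta_T)$. For $m\ge1$ we have $\bar v=1+O(1/M)$. By \eqref{eq:t}, $g^\star_{\xi,m}\propto1+t+tv_m$ on $\sS_T$ with $|t|\asymp\eps^2$. Comparing again at $z_0$ and at a maximum of $v_m$, we find $c_1>0$ such that
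\begin{equation}\label{eq:sep}
d_H(g^\star_{\xi,m},g^\star_{\xi',m'})\ge c_1\eps^2\qquad\text{for all }\xi,\xi'\text{ and all distinct } m,m'\ge1 .
\end{equation}

Let $\phi_{\max}$ bound $\phi_0$ and $\phi_T$, let $\mu=4N\phi_{\max}$, and consider a Poisson process on $\R^{2d}$ with intensity $\mu q(x,z)$. Label each point independently as forward with probability $\phi_0(x)/(2\phi_{\max})$ or as reverse with probability $\phi_T(z)/(2\phi_{\max})$, and leave it unlabelled otherwise. The labelling does not involve $q$. It produces independent Poisson processes with intensities $2N\phi_0q$ and $2Nq\phi_T$, each of total mass $2N$. With probability at least $1-4/N$ both have at least $N$ points. Given this event, $N$ points chosen at random from each have the law of the data in (ii).

Let $\PP_m$ be the law of this experiment when $q=q_{\xi,m}$ and $\xi$ is uniformly distributed. Suppose that some estimate has risk at most $c_1\eps^2/8$ over the class. Let $E_m$ be the event that there are enough points and that $d_H(\wh g,g^\star_{\xi,m})<c_1\eps^2/2$ for some $\xi$. These events are disjoint by \eqref{eq:sep}, and $\PP_m(E_m)\ge\frac34(1-4/N)\ge\frac12$. By \eqref{eq:fano} and \eqref{eq:calib}, we reach a contradiction for small $\gamma$ once we show that
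\begin{equation}\label{eq:KL}
\KL(\PP_m\|\PP_0)\lesssim N^2\eps^4/(kM).
\end{equation}

It is enough to consider the unlabelled process. Under each $\PP_m$, its restrictions to the sets $I_i\times\sO$ and to the complement of their union are independent. The law of the last restriction does not depend on $m$. On $I_i\times\sO$, let $\E_*$ denote expectation for the Poisson process of constant intensity $c\mu$, and let $\#$ be the number of points. The restrictions under $\PP_m$ and $\PP_0$ have the densities $\mathcal L_{v_0+v_m}$ and $\mathcal L_{v_0}$ with respect to this process, where
\[
\mathcal L_v=\frac12\sum_{\pm}\ \prod_{\text{points }(x,z)}\bigl(1\pm\eps u_i(x)v(z)\bigr).
\]
For small $\eps$ we have $\mathcal L_{v_0}\ge2^{-\#}$. The formula $\E_*\prod G(x,z)=\exp(c\mu\int(G-1))$ and $\int u_i=0$ give
\[
\E_*\bigl[2^{\#}\mathcal L_v\mathcal L_{v'}\bigr]=e^{c\mu|I_i||\sO|}\cosh\Bigl(\theta\int vv'\Bigr),\qquad
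\theta=2c\mu\eps^2\|u_i\|_2^2\lesssim N\eps^2/k .
\]
The exponential factor and $\theta$ are bounded because $k\ge N$. Moreover $\int v_0v_m=\int v_m=0$. The $\chi^2$-divergence on $I_i\times\sO$ is therefore at most
\[
\E_*\bigl[2^{\#}(\mathcal L_{v_0+v_m}-\mathcal L_{v_0})^2\bigr]
\lesssim\cosh\bigl(\theta\|v_0\|_2^2+\theta\|v_m\|_2^2\bigr)-\cosh\bigl(\theta\|v_0\|_2^2\bigr)
\lesssim\theta^2/M .
\]
This also bounds the Kullback--Leibler divergence on $I_i\times\sO$. Summing over $i=1,\dots,k$ proves \eqref{eq:KL}. \qed

\appendix

\section{H\"older norms and piecewise polynomial projections}\label{app:proj}

Let $U$ be $U_0$ or $U_T$. For $\beta>0$ put $s=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the maximum, over the lattice cubes of $U$, of the sup-norms of the partial derivatives of $f$ of order at most $s$ and of the $(\beta-s)$-H\"older seminorms of those of order $s$.

For $k\ge1$, bisect the sides of each lattice cube $\lfloor d^{-1}\log_2k\rfloor$ times. We call the resulting cubes $k$-\emph{cells}; their volume is of order $1/k$. Boundary points are assigned so that the partitions are nested. We write $x\sim_ky$ if $x$ and $y$ lie in the same $k$-cell. Let $A_k$ be the operator of averaging over $k$-cells. Let $P_k$ be the $L^2(U)$-projection onto the functions that are polynomials of degree at most $\bar\beta$ on each $k$-cell. Its kernel is symmetric, and
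\begin{align}
&|P_k(x,y)|\lesssim k\,1\{x\sim_ky\},\quad\text{so that }|P_kf|\lesssim A_k|f|\text{ for functions and measures},\label{eq:P1}\\
&\|f-P_kf\|_\infty\lesssim k^{-\beta/d}\|f\|_\beta\quad\text{for }0<\beta\le\bar\beta,\label{eq:P2}\\
&\|f\|_\infty\lesssim\max_{\mathcal N_k}|f|\quad\text{for $f$ in the range of $P_k$},\label{eq:P3}
\end{align}
where $\mathcal N_k$ is a fixed set of $O(k)$ points. To obtain \eqref{eq:P1}, rescale an orthonormal polynomial basis of the unit cube. The bound \eqref{eq:P2} follows from \eqref{eq:P1} because $P_k$ reproduces Taylor polynomials on each cell. For \eqref{eq:P3}, take a product grid of $(\bar\beta+1)^d$ interior points in each cell and use the equivalence of norms in finite dimension. By \eqref{eq:P1},
\[
\|D_j(z,\cdot)\|_1\lesssim1,\qquad \|D_j(z,\cdot)\|_2^2+\|D_j(z,\cdot)\|_\infty\lesssim M_j .
\]

\section{Deviation bounds for products of projection estimates}\label{app:prod}

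All constants in this appendix are structural. We use Bernstein's inequality in the form of \cite[Thm.~2.10]{BLM}. If $\xi_1,\dots,\xi_n$ are i.i.d.\ and $\E|\xi_1|^p\le\frac12p!\,vc^{p-2}$ for all integers $p\ge2$, then their average deviates from its mean by more than $\sqrt{2vt/n}+ct/n$ with probability at most $2e^{-t}$. In particular, let $V$ and $\chi$ be bounded functions on $U_0$ and $U_T$ that are independent of batch $s$. Then, w.h.p.,
\begin{equation}\label{eq:bern}
\Bigl|\iint V(x)\chi(z)\,(\wh q_s-q)(dx,dz)\Bigr|\lesssim
\|V\|_2\|\chi\|_2\sqrt{\frac\lambda n}+\|V\|_\infty\|\chi\|_\infty\frac\lambda n .
\end{equation}
The choice $\chi=w$ gives a bound for $\langle V,\wh h_s-h\rangle$.

Call a tuple $(k_0,\dots,k_m)$ of numbers in $[1,n^4]$ $K$-\emph{admissible} if the product of the numbers $1\vee(k_i/n)$, with one largest factor omitted, is at most $K$. This property is preserved under permutations and under passing to a subtuple.

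\begin{lemma}\label{lem:prod}
Let $0\le m\le7$ and $1\le K\le n$, and let $(k_0,\dots,k_m)$ be $K$-admissible. Let $\omega,\bar h,f$ be deterministic functions on $U_0$, bounded by structural constants. Put
\[
Y_s=P_{k_s}(\wh h_s-\bar h),\qquad V=P_{k_0}(\omega Y_1\cdots Y_m).
\]
Then $\E\|V\|_2^2\lesssim K$ and, w.h.p.,
\[
\|V\|_\infty\lesssim K\lambda^m,\qquad \|V\|_1\lesssim\lambda^m,\qquad
|\langle V-\E V,f\rangle|\lesssim\lambda^m\sqrt{K/n}.
\]
\end{lemma}

\begin{proof}
Put $G_{s,k}=1+A_k\wh h_s$. By \eqref{eq:P1},
\[
|V|\lesssim H:=A_{k_0}(G_{1,k_1}\cdots G_{m,k_m}).
\]

\emph{Second moment.} For cells $I,I'$ we have $\E[\wh h_s(I)\wh h_s(I')]\lesssim|I||I'|+|I\cap I'|/n$. Hence
\[
\E[G_{s,k}(y)G_{s,k}(y')]\lesssim1+(k/n)1\{y\sim_ky'\}.
\]
Multiply these bounds over the independent batches, and average over $y,y'$ in the $k_0$-cell of $x$. This gives
\[
\E H(x)^2\lesssim\sum_{S\subset\{1,\dots,m\}}\frac{k_0}{\max_{i\in S\cup\{0\}}k_i}\prod_{s\in S}\frac{k_s}{n}.
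\]
Each summand is the product of the numbers $k_i/n$, $i\in S\cup\{0\}$, with a largest one omitted. It is thus at most $K$.

\emph{Sup-norm.} By \eqref{eq:bern} applied to indicators of cells, $\|G_{s,k}\|_\infty\lesssim\lambda(1\vee k/n)$ w.h.p.\ for $k\le n^4$. Relabel the batches so that $k_1\ge\dots\ge k_i\ge k_0$ and $k_s<k_0$ for $s>i$. The factors with $s>i$ are constant on $k_0$-cells and can be taken out of $A_{k_0}$. If $i\ge2$, then $A_{k_0}=A_{k_0}A_{k_2}$ and $A_{k_2}G_{1,k_1}=G_{1,k_2}$, so
\[
A_{k_0}(G_{1,k_1}\cdots G_{i,k_i})\le\|G_{1,k_2}\|_\infty\,A_{k_0}(G_{2,k_2}\cdots G_{i,k_i}).
\]
Repeating this, and ending with $A_{k_0}G_{i,k_i}=G_{i,k_0}$, we obtain
\[
\|H\|_\infty\le\|G_{1,k_2}\|_\infty\cdots\|G_{i-1,k_i}\|_\infty\|G_{i,k_0}\|_\infty\prod_{s>i}\|G_{s,k_s}\|_\infty .
\]
For $i=0$ only the last product is present. Every resolution except a largest one occurs exactly once on the right. So $\|H\|_\infty\lesssim K\lambda^m$ w.h.p.

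\emph{$L^1$ norm.} Let $W_s=\int G_{1,k_1}\cdots G_{s,k_s}$, so that $W_0=|U_0|$ and $W_m=\|H\|_1$. Then
\[
W_s=W_{s-1}+\langle H_s,\wh h_s\rangle,\qquad H_s=A_{k_s}(G_{1,k_1}\cdots G_{s-1,k_{s-1}}).
\]
Here $\|H_s\|_1=W_{s-1}$, and the previous step gives $\|H_s\|_\infty\lesssim K\lambda^{s-1}$ w.h.p. By \eqref{eq:bern} and $\|H_s\|_2^2\le\|H_s\|_1\|H_s\|_\infty$, w.h.p.
\[
\langle H_s,\wh h_s\rangle\lesssim\|H_s\|_1+\|H_s\|_\infty\lambda/n\lesssim W_{s-1}+\lambda^s,
\]
where we used $K\le n$. By induction, $W_m\lesssim\lambda^m$ w.h.p.

\emph{Linear functionals.} Replacing the factors $Y_s$ by their means one at a time gives
\[
\langle V-\E V,f\rangle=\sum_{s=1}^m\langle V_s,\wh h_s-h\rangle,\qquad
V_s=P_{k_s}\Bigl(\omega\,(P_{k_0}f)\prod_{i>s}\E Y_i\ \prod_{i<s}Y_i\Bigr).
\]
The function $\omega(P_{k_0}f)\prod_{i>s}\E Y_i$ is deterministic and bounded. So $V_s$ has the same form as $V$, with $s-1$ random factors, and it is independent of batch $s$. The bounds already proved give $\|V_s\|_\infty\lesssim K\lambda^{s-1}$ and $\|V_s\|_2\lesssim\sqrt K\lambda^{s-1}$ w.h.p. By \eqref{eq:bern} and $K\le n$, the $s$th term is $O(\lambda^s\sqrt{K/n})$ w.h.p.
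\end{proof}

\end{document}
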